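# Sharp Error Bounds for Dropping the Discount and Replaying States in Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of policy gradient (PG) usually omit the discount factor from the state weights, and many draw states from a replay buffer. Wu et al. (2022) explain their success by two mechanisms: the error is small when the discount factor γ is near one, and replay corrects it. We determine how far each explanation extends, for bounded rewards, bounded policy scores and an exact critic. Given a bound on the episode-length tail or on the mixing rate, we find the worst-case error up to absolute constants, apart from the first eight time lags. For replay, the given bound must also hold across one change of policy. The on-policy error is guaranteed to vanish as γ ↑ 1 exactly when the tail bound is $o(n^{-3/2})$, or the mixing bound is $o(n^{-1/2})$. With a stale buffer, the error is guaranteed to stay bounded exactly when the tail bound gives a finite second moment, or the mixing bound is summable. We give two examples with countably many states. In one, raising γ drives the implementation to the worst policy in its class. In the other, arbitrarily slight staleness turns an ascent direction into a descent direction.

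## 1. Introduction

The policy gradient theorem (Sutton et al., 1999) weights a state visited at time $k$ by $\gamma^k$. Common implementations keep the discount inside the action-value function but drop this weight (Thomas, 2014; Nota & Thomas, 2020). The resulting update need not be a gradient, yet it often works.

Wu et al. (2022) give two explanations. First, under geometric termination or geometric ergodicity, discounted and undiscounted visitation counts and values become close as $\gamma\uparrow1$. Second, they argue that replay turns the update into the exact gradient for another initial distribution. Wang et al. (2025) converted the first explanation into $O(1-\gamma)$ bounds on the gradient error in finite MDPs.

Two questions remain. How large can the error be for a given speed of termination or mixing? And what does replay do to it? We answer both for bounded rewards and scores, an exact critic, and no entropy regularization. We make three contributions.

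1. **The order of the error.** For each tail or mixing profile, we prove an upper bound with one term for dropping the discount and one for replay. Finite MDPs match both terms, apart from the first eight lags (Theorems 4.1 and 4.2). For example, suppose that the mixing time satisfies $16\le t_*\le1/(1-\gamma)$ and that the buffer comes from parameters within distance $\delta\le1$. The worst-case error is then $\Theta\big((1-\gamma)t_*^{3/2}+\delta t_*\big)$.

2. **The limit of the first explanation.** For every episode-length tail exponent between $1$ and $3/2$, the error can diverge as $\gamma\uparrow1$, although the visitation counts and the objective converge. The update then leads to the worst policy in the class, in a task where one action is optimal everywhere (Theorem 5.1).

3. **The limit of the second explanation.** Replay raises the critical tail exponent from $3/2$ to $2$. It can reverse an update that is sound on-policy, and no change of initial distribution accounts for the reversed direction (Theorem 5.2).

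## 2. Problem Setup and Preliminaries

### 2.1. Markov Decision Process

**MDP and policy.** The state space is countable, the action space is finite, $|R(s,a)|\le1$, and $s_0\sim\rho_0$. Write $R_k=R(s_k,a_k)$. The probabilities $\pi_\theta(a|s)$ are positive and continuously differentiable in $\theta\in\mathbb R^D$. Scores are bounded, and we scale $\theta$ so that $\|\nabla\log\pi_\theta(a|s)\|\le2$. The transition matrix under $\pi_\theta$ is $P_\theta$.

**Notation.** Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide absolute constants. We write $\mu f=\sum_s\mu(s)f(s)$ and $\operatorname{sgn}0=0$, and use $\vee,\wedge$ for maximum and minimum.

### 2.2. Tasks and Profiles

A *switched run* starts from $\rho_0$, follows some $\pi_{\theta'}$ until a possibly infinite stopping time, and follows $\pi_\theta$ afterwards. The switch matters only for replay. The on-policy results need the following assumptions only for $\theta'=\theta$.

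**Assumption 2.1 (episodic task).** There is an absorbing zero-reward state $z$ with $\rho_0(z)=0$. Its hitting time $T$ satisfies $\Pr(T>n)\le q(n)$ in every switched run, where $q$ is nonincreasing and summable and $q(0)=1$. Put $b(n)=\sum_{k\ge n}q(k)$.

**Assumption 2.2 (continuing task).** For every $\theta$, $\rho_0P_\theta^t$ converges in total variation to a stationary law $d_\theta$. Let
$$h^\theta_n(s)=\sup_E|P_\theta^n(s,E)-d_\theta(E)|.$$
There is a nonincreasing sequence $b\le1$ such that $\mathbb E\,h_n^\theta(s_t)\le b(n)$ for all $t,n\ge0$ and every switched run whose second policy is $\pi_\theta$.

In both cases we call $b$ the *profile*, and set $b(v)=b(\lfloor v\rfloor)$ for real $v\ge0$. Assumptions 4.1 and 4.3 of Wu et al., read uniformly over starting states, give exponentially decaying profiles.

### 2.3. PG Theory and Implementation

Let $J_\gamma$ be the discounted objective and $Q_\gamma^\theta$ the discounted action-value function. Define
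$$u^\theta(s)=\sum_a\nabla\pi_\theta(a|s)\,Q^\theta_\gamma(s,a).$$

**Theory.** The PG theorem states that $\nabla J_\gamma=\sum_t\gamma^t\rho_0P_\theta^tu^\theta$. Put $g_{\rm disc}=\nabla J_\gamma$ in episodic tasks and $g_{\rm disc}=(1-\gamma)\nabla J_\gamma$ in continuing tasks.

**Implementation.** In episodic tasks, let $d_\theta$ denote the undiscounted visitation counts of the nonterminal states. Following Wu et al., we study
$$g_{\rm hyb}=d_\theta u^\theta,\qquad g_{\rm rep}=\rho_{\rm replay}\,u^\theta .$$
The buffer has *staleness at most* $\delta\in[0,1]$ if $\rho_{\rm replay}$ is a mixture of measures $d_{\theta'}$ with $\|\theta'-\theta\|\le\delta$. At $\delta=0$ the two implementations coincide.

## 3. Perturbation Approach for the Error

Multiplying a bound on the visitation error by a bound on $Q_\gamma^\theta$ is wasteful, because consecutive actions cannot all have a large effect on the same reward. This section makes that observation quantitative for continuing tasks. Episodic tasks will be reduced to them.

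Fix $\theta,\theta'$ with $\|\theta'-\theta\|\le\delta$. Write $P,d$ and $P',d'$ for their transition matrices and stationary laws. The score bound gives $|\pi_\theta/\pi_{\theta'}-1|\le e^{2\delta}-1\le7\delta$. Hence, for bounded $f$ and any constant $c$,
$$|(P'-P)f(s)|\le7\delta\,(P'|f-c|)(s),\qquad P\le8P'. \tag{1}$$

Assumption 2.2 also holds for switched runs started from $d'$: delay the run and use $\rho_0P'^t\to d'$. Call a chain *admissible* if it is the stationary $P'$-chain, or a $P$-chain started from $\mu P^r$ with $\mu\in\{\rho_0,d,d'\}$ and $r\ge0$. Comparing the conditional and unconditional laws of $s_{t+j}$ with the stationary law shows that an admissible chain satisfies
$$\Pr(s_t\in E,\,s_{t+j}\in F)\le\Pr(s_t\in E)\Pr(s_{t+j}\in F)+2b(j). \tag{2}$$

We use the smoothed profile $\tilde b(n)=3n^{-3}\int_0^nv^2b(v)\,dv$. The sequence $n^3\tilde b(n)$ is nondecreasing, and
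$$b(n-1)\le\tilde b(n),\qquad b(v)\le(n/v)^3\,\tilde b(n)\quad(0<v\le n). \tag{3}$$

### 3.1. Variation along a Mixing Chain

**Lemma 3.1.** Take an admissible chain, integers $1\le r\le n$, and $Y_t=\varphi_t(s_t)$ with $|\varphi_t|\le1$ for $0\le t\le r$. Put $D_t=Y_{t+1}-Y_t$ and
$$\mathcal V=\sum_{t<r}\mathbb E|D_t|,\qquad A=\mathbb E|Y_r|+\sum_{t<r}\mathbb E\big|\mathbb E[D_t|s_t]\big|.$$
If $B\ge\tilde b(n)$ and $\Pr(\max_t|Y_t|>\xi)\le B/\xi$ for all $\xi>0$, then
$$\mathcal V\lesssim\sqrt{nAB}.$$
The choice $B=A+\tilde b(n)$ is always allowed.

*Proof.* The last claim follows by optional stopping at the first $t$ with $|Y_t|>\xi$. We may assume $B>0$.

We first bound the time spent above a level $\xi\in[2B,1)$. Let $O=\#\{t\le r:|Y_t|>\xi\}$ and $N_\xi=\mathbb EO$. Apply (2) to pairs of times at distance at least $\ell\ge0$ to obtain
$$\mathbb EO^2\le N_\xi^2+2\ell N_\xi+8n^2b(\ell).$$
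Cauchy–Schwarz gives $N_\xi^2\le\Pr(O>0)\,\mathbb EO^2\le(B/\xi)\,\mathbb EO^2$. Since $B/\xi\le1/2$,
$$N_\xi\le4B\ell/\xi+4n\sqrt{Bb(\ell)/\xi}.$$
Take $\ell=\lfloor n\xi^{1/4}\rfloor$. By (3), $b(\ell)\le B\xi^{-3/4}$, so
$$\xi N_\xi\le8nB\,\xi^{1/8}. \tag{4}$$

Next we bound the quadratic variation below any level $\xi>0$. Let $\Phi(y)=y^2/(2\xi)$ for $|y|\le\xi$, and $\Phi(y)=|y|-\xi/2$ otherwise. Put $M_t=|Y_t|\vee|Y_{t+1}|$. The quantity $\Phi(Y_{t+1})-\Phi(Y_t)-\Phi'(Y_t)D_t$ is nonnegative, and it equals $D_t^2/(2\xi)$ when $M_t\le\xi$. Sum its expectations and use $0\le\Phi(y)\le|y|$ and $|\Phi'|\le1$. This gives
$$\sum_{t<r}\mathbb E[D_t^2;\,M_t\le\xi]\le2\xi A. \tag{5}$$

By (5) and Cauchy–Schwarz, steps with $M_t\le2B$ contribute at most $2\sqrt{nAB}$ to $\mathcal V$. By (4) and (5), steps with $\xi<M_t\le2\xi$ contribute at most
$$\sqrt{4\xi A\cdot2N_\xi}\le8\sqrt{nAB}\,\xi^{1/16}.$$
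Sum this geometric series over the levels $\xi=2B,4B,\dots$ that are below one. ∎

### 3.2. Sensitivity at a Given Time Scale

Fix a unit direction in parameter space. Let $\psi_t$ be half the component of $\nabla\log\pi_\theta(a_t|s_t)$ in that direction. Under $\pi_\theta$, the $\psi_t$ are martingale differences bounded by one. Put $u_j(s)=\mathbb E_\theta[\psi_0R_j\,|\,s_0=s]$. The corresponding component of $u^\theta$ is $2\sum_j\gamma^ju_j$.

**Proposition 3.2.** Let $n\ge1$.

(i) Take an admissible $P$-chain and an interval $I$ of at most $n$ times on which $k-t\ge n$. Then $\sum_{t\in I}\mathbb E|u_{k-t}(s_t)|\lesssim\sqrt n\,\tilde b(n)$.

(ii) $\sum_{n\le j<2n}d'|u_j|\lesssim(\sqrt n+\delta n)\,\tilde b(n)$.

*Proof.* Let $f(s)=\sum_a\pi_\theta(a|s)R(s,a)$ and $f_j=(P^jf-df)/2$, so that $|f_j|\le h_j^\theta\le1$. The score has mean zero, so for $j\ge1$,
$$|u_j(s)|\le2\big(P|f_{j-1}-f_j(s)|\big)(s). \tag{6}$$

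For (i), shift time so that $I=\{0,\dots,r-1\}$. The process $Y_t=f_{k-t}(s_t)$ is a martingale with $\mathbb E|Y_r|\le b(n-1)\le\tilde b(n)$. Apply Lemma 3.1 and (6).

For (ii), use the same $Y_t$ along the stationary $P'$-chain, with $k=2n-1$ and $r=n$. By (1), $A\le\tilde b(n)+7\delta\mathcal V$. Let $\sigma$ be the first $t\le n$ with $|Y_t|>\xi$, and consider the run that switches to $\pi_\theta$ at $\sigma$. In that run $Y$ is a martingale from $\sigma$ on, and $\mathbb E|Y_n|\le b(n-1)$. Thus $\xi\Pr(\sigma\le n)\le\tilde b(n)$, and we may take $B=\tilde b(n)$. Lemma 3.1 gives
$$\mathcal V^2\lesssim n\,\tilde b(n)\big(\tilde b(n)+\delta\mathcal V\big).$$
Solve for $\mathcal V$, and use (6) together with $P\le8P'$. ∎

## 4. Analysis of Current Implementations

### 4.1. The Order of the Error

Define
$$\mathcal D(b)=\frac1H\int_0^H\!\sqrt v\;b(v)\,dv,\qquad
\mathcal R(b)=\delta\int_0^{H\vee\delta^{-2}}\!\Big(1\wedge\sqrt{H/v}\Big)\,b(v)\,dv,$$
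with $\mathcal R=0$ when $\delta=0$. The proofs for this section and the next are in the appendix.

**Theorem 4.1 (upper bound).** Under Assumption 2.1 or 2.2, for every $\theta$ and every buffer of staleness at most $\delta$,
$$\|g_{\rm hyb}-g_{\rm disc}\|\lesssim\mathcal D(b),\qquad\|g_{\rm rep}-g_{\rm hyb}\|\lesssim\mathcal R(b).$$

**Theorem 4.2 (lower bound).** Let $b$ be an episodic or continuing profile with $b(n)\to0$, and put $b_*(v)=b(v\vee8)$. Fix $\gamma$ and $\delta\in(0,1]$. Each of the following holds in some finite task of that kind, with profile $b$, four actions and two parameters.

(i) $g_{\rm disc}\equiv0$, but $\|g_{\rm hyb}\|\gtrsim\mathcal D(b_*)$ throughout $[0,1]^2$. Moreover, $\sup_{[0,1]^2}\|g_{\rm hyb}-\nabla F\|\gtrsim\mathcal D(b_*)$ for every $C^1$ function $F$.

(ii) At $\theta=0$ we have $g_{\rm disc}=g_{\rm hyb}=0$, but $\|g_{\rm rep}\|\gtrsim\mathcal R(b_*)$ for a buffer of staleness $\delta$.

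Since $b_*\ge\frac{b(8)}{b(0)}\,b$, the worst case of $\|g_{\rm rep}-g_{\rm disc}\|$ is $\Theta(\mathcal D(b)+\mathcal R(b))$ whenever $b(8)\ge b(0)/2$. Some exception for short memory is necessary, because one-step episodes have no error. Part (i) also shows that comparing the update with a different surrogate objective cannot improve the order.

### 4.2. Geometric Decay

**Corollary 4.3.** Let $16\le t_*\le H$. Take the supremum of $\|g_{\rm rep}-g_{\rm disc}\|$ over the following tasks, over policy classes as in Section 2.1, and over buffers of staleness at most $\delta$.

(i) For episodic tasks with $\Pr(s_m\ne z\,|\,s_0,\pi)\le\alpha$ for all $s_0,\pi$, and $t_*=m/(1-\alpha)$, it is
$$\Theta\big((1-\gamma)\,t_*^{5/2}+\delta\,t_*^2\big).$$

(ii) For continuing tasks with $\sup_{s,\theta}h^\theta_{t_*}(s)\le1/4$, it is
$$\Theta\big((1-\gamma)\,t_*^{3/2}+\delta\,t_*\big).$$

In both cases, replay preserves the on-policy order only when $\delta\lesssim(1-\gamma)\sqrt{t_*}$.

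### 4.3. When a Large Discount Factor Helps

**Corollary 4.4.** Let $b$ be a profile of either kind with $b(n)\to0$.

(i) $g_{\rm hyb}-g_{\rm disc}\to0$ as $\gamma\uparrow1$, in every task with profile $b$, if and only if $b(n)=o(n^{-1/2})$.

(ii) Fix $\delta\in(0,1]$. Then $g_{\rm rep}-g_{\rm disc}$ stays bounded as $\gamma\uparrow1$, in every such task and for every buffer of staleness at most $\delta$, if and only if $\sum_nb(n)<\infty$.

For episodic tasks, these conditions are $q(n)=o(n^{-3/2})$ and $\sum_nnq(n)<\infty$.

## 5. Examples

**Common setup.** An action is a pair of bits $a=(x,y)$. In every state the policy draws them independently, with
$$\Pr(x=1)=p=\frac1{1+e^{-\theta_1}},\qquad\Pr(y=1)=p_2=\frac1{1+e^{-\theta_2}}.$$
Its score is $(x-p,\;y-p_2)$. The state at time $k$ is the list of earlier actions. The episode continues after step $k$ with probability $q(k+1)/q(k)$, so $\Pr(T>k)=q(k)$ under every policy.

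Both examples pay
$$r_k=x_k+(1-x_k)Z_k, \tag{7}$$
where $Z_k\in[-1,1]$ depends only on earlier actions. Always playing $x=1$ is therefore optimal from every state and for every $\gamma$. The policy class approaches this behavior as $\theta_1\to\infty$.

Both $|J_{\rm tot}-J_\gamma|$ and the $\ell_1$ distance between the undiscounted and discounted visitation counts are at most $\sum_k(1-\gamma^k)q(k)$, which tends to zero. Here $J_{\rm tot}$ is the expected total reward.

### 5.1. Raising the Discount Factor Leads to the Worst Policy

**MDP and objective.** Let $m=\lfloor k/2\rfloor$ and
$$Z_k=\operatorname{sgn}\Big(\sum_{k-2m\le t<k-m}x_t\;-\sum_{k-m\le t<k}x_t\Big). \tag{8}$$
By symmetry $\mathbb EZ_k=0$, so $J_\gamma=p\sum_k\gamma^kq(k)$.

**Algorithms.** Besides $g_{\rm disc}$ and $g_{\rm hyb}$, consider
$$g_w=\mathbb E\sum_{t<T}\nabla\log\pi_\theta(a_t|s_t)\sum_{j\ge0}w_jR_{t+j},$$
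where $w$ is nonincreasing and summable, with $w_0=1$. Write $w_j=\Pr(X\ge j)$ for an integer-valued random horizon $X$. The choice $w_j=\gamma^j$ gives $g_{\rm hyb}$, and a constant $X$ gives truncated returns.

**Theorem 5.1.** Let $q(k)=(k+1)^{-\nu}$ with $1<\nu<3/2$. There is a constant $C_\nu$ such that the following holds for all positive stepsizes with infinite sum.

(i) Ascent along $g_{\rm disc}$ gives $p\to1$ from every initialization.

(ii) Ascent along $g_{\rm hyb}$ gives $p\to0$ from every initialization with $p\le1-C_\nu(1-\gamma)^{3/2-\nu}$.

(iii) Ascent along $g_w$ gives $p\to0$ from every initialization with $(1-p)\,\mathbb E[X^{3/2-\nu}]\ge C_\nu$.

The two blocks in (8) have opposite effects, which cancel in the exact gradient. Weighting by lag favors the recent block and breaks the cancellation.

### 5.2. Replay Reverses a Sound Update

**MDP and objective.** For $k\ge1$, draw $(\varsigma,\zeta)$ uniformly from $\{\pm1\}\times[0,1]$. Given the bits $y_i$, let $\omega_{k,t}$ be the probability that $t$ is the least maximizer of $\varsigma\sum_{i<t}(y_i-\zeta)$ over $0\le t<k$. Set $Z_0=0$ and
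$$Z_k=-\sum_{t<k}\omega_{k,t}\,x_t. \tag{9}$$
Then $J_\gamma=p+p^2\sum_{k\ge1}\gamma^kq(k)$, which does not depend on $\theta_2$.

**Theorem 5.2.** Suppose $\sum_kq(k)<\infty$ and $\sum_kkq(k)=\infty$. At every $\theta$ the following hold.

(i) For every $\gamma$, $g_{\rm hyb}$ is a positive multiple of $\nabla J_\gamma$. It converges to $\nabla J_{\rm tot}$ as $\gamma\uparrow1$.

(ii) For every $\gamma$ and every initial distribution $\rho_0'$, $\partial_{\theta_1}J_\gamma(\theta;\rho_0')\ge0$.

(iii) If a fixed buffer gives positive weight to parameters with $\theta_2'\ne\theta_2$, then the first coordinate of $g_{\rm rep}$ tends to $-\infty$ as $\gamma\uparrow1$.

Replay joins an old-policy past to a current-policy future exactly at the action being updated. The reward (9) locates this junction from the irrelevant bits and penalizes the action taken there.

*Remark 5.3 (scope).* Both examples have heavy tails, so they do not contradict Theorems 4.2 and 4.4 of Wu et al. Parts (ii) and (iii) of Theorem 5.2 do contradict the claim in their Section 4.2 that replay always gives a positive multiple of some $\nabla J_\gamma(\theta;\rho_0')$. That argument needs $\rho_{\rm replay}\ge\gamma\rho_{\rm replay}P_\theta$, which a buffer need not satisfy. Our examples share parameters across states and make no claim of failure for tabular policies.

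## 6. Related Works

**Discounting bias.** Baxter & Bartlett (2001) and Kakade (2001) bound the distance from $g_{\rm hyb}$ to the average-reward gradient in finite chains. Nota (2022) gives an $O(1-\gamma)$ bound for bounded episodes. The closest result to ours is Theorem 6 of Wang et al. (2025), which builds on Wu et al. It bounds $\|g_{\rm hyb}-g_{\rm disc}\|$ by $O\big((1-\gamma)/(1-\beta\gamma)^2\big)$ at geometric mixing rate $\beta$. It assumes bounded $\nabla\pi_\theta$, which is weaker than bounded scores. Under bounded scores, Corollary 4.3 lowers the power of the mixing time from $2$ to $3/2$ and shows that this is optimal.

**Replayed states.** The update $g_{\rm rep}$ is the off-policy actor update of Degris et al. (2012). Imani et al. (2018) and Liu et al. (2019) showed that it can fail under state aliasing, so the possibility of failure is known. Our additions are the order of the error in the staleness and the second-moment threshold. Tabular policies converge under suitable state coverage (Laroche & Tachet des Combes, 2021). Mambelli et al. (2024) prove alignment as $\gamma\uparrow1$ for the exact gradient of an off-policy objective, which is a different vector field. Zheng et al. (2026) bound the bias of likelihood-ratio replay estimators.

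**Sensitivity analysis.** The perturbation viewpoint comes from Cao & Chen (1997). Rhee & Glynn (2017) and Korepanov (2016) prove differentiability of stationary expectations without geometric mixing. Our bounds do not require the undiscounted objective to be differentiable.

**Techniques.** Orthogonality of scores is a standard way to save a square root of the horizon; see Yuan et al. (2022). Mertens & Zamir (1977) determined the largest asymptotic variation of a $[0,1]$-valued martingale. For a small mean $A$, it has order $A\sqrt{n\log(1/A)}$. Lemma 3.1 uses mixing to remove this logarithm. Treating actions as coin tosses is in the spirit of Bernoulli factories (Holtz et al., 2011). The cumulative-sum estimate of a change point is classical (Hinkley, 1970).

## 7. Conclusion

For bounded rewards and scores and an exact critic, two integrals of the task's profile give the worst-case error of current PG implementations, apart from the first few lags. A large discount factor is guaranteed to remove the on-policy error exactly when the profile decays faster than $n^{-1/2}$. Replay adds a second error, which a large discount factor does not remove and can make unbounded.

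## Outline of the Appendix

Appendix A proves the upper bound and Appendix B the lower bound. Appendix C treats the examples, and Appendix D the corollaries.

## A. Proof of Theorem 4.1 (Upper Bound)

We use the notation of Section 3 and treat continuing tasks first. By averaging, it suffices to take $\rho_{\rm replay}=d'$. All estimates are uniform in the chosen direction.

### A.1. Dropping the Discount

The chosen component of $g_{\rm disc}-g_{\rm hyb}$ is $2H^{-1}\sum_k\gamma^k\Delta_k$, where
$$\Delta_k=\sum_{t\le k}(\rho_0-d)P^tu_{k-t}.$$
Let $n=\lfloor(k+1)/2\rfloor$. If $n\ge1$, Proposition 3.2(i), applied from $\rho_0$ and from $d$, bounds the terms with $t<n$ by $O(\sqrt n\,\tilde b(n))$. The remaining terms sum to $(\rho_0P^n-d)F$, where
$$F(s)=\mathbb E_\theta\Big[R_{k-n}\sum_{i\le k-n}\psi_i\,\Big|\,s_0=s\Big].$$
Orthogonality gives $|F|\le\sqrt{k+1}$, so these terms contribute at most $2b(n)\sqrt{k+1}$. By (3) and the monotonicity of $n^3\tilde b(n)$, we get $|\Delta_k|\lesssim\sqrt{k+1}\,\tilde b(k+1)$. Finally,
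$$\sum_{n\ge1}\gamma^{n-1}\sqrt n\,\tilde b(n)=3\int_0^\infty v^2b(v)\sum_{n>v}\gamma^{n-1}n^{-5/2}\,dv\lesssim\int_0^\infty\!\sqrt v\,e^{-v/H}b(v)\,dv\lesssim H\mathcal D(b).$$
The last step uses that $b$ is nonincreasing.

### A.2. Replay

Assume $\delta>0$.

**Lemma A.1.** There is an absolute $c_0\in(0,1]$ with the following property. If $\delta\sqrt n\le c_0$ and $|\varphi_t|\le1$ for $0\le t\le n$, then
$$\sum_{t<n}d'|(P'-P)\varphi_{t+1}|\lesssim\delta\sqrt n\Big(\tilde b(n)+d'|\varphi_n|+\sum_{t<n}d'|\varphi_t-P\varphi_{t+1}|\Big).$$

*Proof.* Call the bracket $A_0$, and apply Lemma 3.1 along the stationary $P'$-chain. By (1), the left side is at most $7\delta\mathcal V$, and $A+\tilde b(n)\le A_0+7\delta\mathcal V$. Hence $\mathcal V\lesssim\sqrt n\,(A_0+\delta\mathcal V)$. For small $c_0$, the last term can be absorbed on the left. ∎

In the rest of this subsection, $n$ and $m$ range over $1,2,4,\dots$. Let $M$ be the largest such number with $\delta\sqrt M\le c_0$, or $M=0$ if there is none.

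**Perturbing the stationary law.** For $|f|\le1$ and $n\le M$, we claim that
$$|(d'-d)f|\lesssim\delta\sqrt n\;d'|f|+\delta\sum_{n\le m\le M}\sqrt m\,\tilde b(m). \tag{10}$$
Since $d'P'=d'$,
$$(d'-d)f=\sum_{i<2M}d'(P'-P)P^if+d'(P^{2M}f-df).$$
For the terms with $i<n$, apply Lemma A.1 to $\varphi_t=P^{n-t}f$. For $m\le i<2m$, apply it with length $m$ to $\varphi_t=(P^{2m-t}f-df)/2$, which has $d'|\varphi_m|\le b(m)$. The final term is at most $2b(2M)\lesssim\delta\sqrt M\,\tilde b(M)$, by maximality of $M$. This proves (10).

**Long lags.** Put $U_n=\sum_{n\le j<2n}\gamma^{j-n}u_j$. We must bound $(d'-d)\big(u_0+\sum_n\gamma^nU_n\big)$. For $n>M$ we have $\sqrt n\lesssim\delta n$, so Proposition 3.2 gives
$$|(d'-d)U_n|\lesssim\delta n\,\tilde b(n). \tag{11}$$

**Short lags.** Let $n\le M$ and $S_i=\sum_{t<i}P^tU_n$ for $0\le i\le n$. Group the terms $P^tu_j$ by the reward time $k=t+j$, which takes at most $2n$ values. Each group is the expectation of $R_k$ times a sum of at most $n$ scores, with coefficients in $[0,1]$. Orthogonality bounds each group by $\sqrt n$ at every state. Proposition 3.2(i), for the $P$-chain started from $d'$, bounds it in $L^1(d')$. Thus
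$$|S_i|\le K:=2n^{3/2},\qquad d'|S_n|\lesssim K\,\tilde b(n).$$

Since $(I-P)S_i=U_n-P^iU_n$ and $dS_n=n\,dU_n$,
$$(d'-d)U_n=\frac1n\sum_{i<n}d'(P'-P)S_i+\frac1n(d'-d)S_n.$$
For the first term, apply Lemma A.1 to $\varphi_t=S_{n-t}/K$. Here $\varphi_n=0$ and $\varphi_t-P\varphi_{t+1}=U_n/K$. Proposition 3.2(ii) gives $d'|U_n|\lesssim\sqrt n\,\tilde b(n)$, so this term is $O(\delta n\tilde b(n))$. For the second term, apply (10) to $S_n/K$. Together,
$$|(d'-d)U_n|\lesssim\delta\sqrt n\sum_{n\le m\le M}\sqrt m\,\tilde b(m). \tag{12}$$

**Lag zero.** The function $f=(u_0-du_0)/2$ satisfies $|f|\le1$ and $d'|f|\le b(0)=\tilde b(1)$. If $M\ge1$, then (10) shows that $u_0$ obeys the bound (12) with $n=1$. If $M=0$, then $\delta>c_0$ and $u_0$ obeys (11) with $n=1$.

**Summation.** Over powers of two, $\sum_{n\le m}\gamma^n\sqrt n\lesssim\sqrt{m\wedge H}$. The total is therefore at most a constant times
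$$\delta\sum_n\gamma^nn\,\tilde b(n)+\delta\sum_{m\le M}\sqrt{m(m\wedge H)}\;\tilde b(m).$$
Insert the definition of $\tilde b$ and use $\sum_{n>v}n^{-2}\lesssim v^{-2}$, again over powers of two. This gives the bound
$$\delta\int_0^\infty e^{-v/H}b(v)\,dv+\delta\int_0^M\big(1\wedge\sqrt{H/v}\big)b(v)\,dv\lesssim\mathcal R(b),$$
because $b$ is nonincreasing and $M\le\delta^{-2}$.

### A.3. Episodic Tasks

Turn the task into a continuing one. At each step spent in $z$, restart from $\rho_0$ with probability $\lambda\in(0,1)$. Start in $z$ with probability $1-\lambda$, and from $\rho_0$ otherwise. The chain is positive recurrent and aperiodic on its reachable states.

An episode starts at any given time with probability at most $\lambda$. Hence, in any switched run, an episode covers both times $t$ and $t+n$ with probability at most $\lambda b(n)$.

From time $t$, run $\pi_\theta$ and couple the chain to a stationary copy with an independent starting state, using the same restart coins. If both copies are in $z$, they agree. Otherwise they agree at time $t+n$ unless a coin fires or one of the current episodes is still running. The smallest valid continuing profile therefore satisfies
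$$b_\lambda(n)\le2\lambda b(n)+2n\lambda^2b(0).$$

The probability of starting an episode at a given time is also at least $\lambda(1-\lambda b(0))$. Thus, on nonterminal states, the stationary and normalized discounted weights equal $\lambda(1+O(\lambda))$ times the corresponding episodic counts. The action values change by at most $\lambda H^2$, and $u^\theta(z)=0$. So each of the three continuing fields, divided by $\lambda$, converges to its episodic counterpart as $\lambda\downarrow0$.

Both $\mathcal D$ and $\mathcal R$ are linear in the profile and involve finitely many of its values. Divide the continuing bounds by $\lambda$ and let $\lambda\downarrow0$. ∎

## B. Proof of Theorem 4.2 (Lower Bound)

We use the two-bit policy of Section 5, with score $\Psi_t=(x_t-p,\;y_t-p_2)$. Under $\mathbb E^{(t)}$, the actions are independent and follow $\pi_{\theta'}$ before time $t$ and $\pi_\theta$ from time $t$ on.

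### B.1. One Construction for Both Tasks

**Lemma B.1.** Let $b\to0$ be a profile of either kind. There is a nonincreasing summable sequence $q$ with
$$\sum_{k\ge n}q(k)\gtrsim b(4n)\qquad(n\ge1)$$
and the following property. For any functions $r_k(a_0,\dots,a_k)\in[-1,1]$, some task of that kind has profile $b$ and, for the buffer $d_{\theta'}$,
$$g_{\rm disc}=\sum_kq(k)\gamma^k\sum_{t\le k}\mathbb E[\Psi_tr_k],\qquad g_{\rm rep}=\sum_kq(k)\sum_{t\le k}\gamma^{k-t}\,\mathbb E^{(t)}[\Psi_tr_k]. \tag{13}$$

*Proof.* In the episodic case, take the given $q$ and the common setup of Section 5, with reward $r_k$ at step $k$. Expanding $d_{\theta'}$ and $Q_\gamma^\theta$ gives (13).

**Continuing task.** Draw i.i.d. lengths $L_t$ with
$$\Pr(L=n)=\frac{b(2n)-b(2n+2)}{3n}\qquad(n\ge1),$$
and put the remaining mass at zero. Then $\mathbb E[L;L\ge n]=b(2n)/3$ for $n\ge1$.

Let $c_t=\max(c_{t-1}-1,L_t)$. When $c_{t-1}=0$ and $L_t\ge1$, an episode occupies the times $t,\dots,t+L_t-1$ and pays $r_0,r_1,\dots$ as functions of its own actions. All other steps pay zero. Episodes cannot overlap, because $c\ge1$ during an episode. The state consists of $c_t$ together with the length and action history of the running episode, if there is one.

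The chain $c_t$ has the stationary version $\sup_{j\ge0}(L_{t-j}-j)$, for which
$$\Pr(c_t>r)\le\mathbb E(L-r)_+.$$
In particular, $\kappa=\Pr(c_t=0)\ge2/3$. Start with $c_{-1}$ stationary and no running episode. Exactly one state has $c=0$. It is accessible from all states, is positive recurrent, and has a self-loop. Hence the state law converges to a stationary law under every policy.

**Mixing.** From time $t$, couple the chain to a stationary copy with an independent starting state. Use the same lengths, and keep the copies together once they meet. Let $r=\lfloor n/2\rfloor$. Suppose that both counters are at most $r$ at time $t$, and that $v+L_v\le t+n$ for all $t<v\le t+r$.

Then the counters agree from time $t+r$ on, and all episodes begun by that time end before $t+n$. If an episode begins in $(t+r,t+n]$, both counters were zero one step earlier, so the copies have met. Otherwise both copies are idle at time $t+n$, with equal counters. A union bound on the excluded events gives
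$$\mathbb Eh_n^\theta(s_t)\le3\,\mathbb E(L-r)_+\le b(2r+2)\le b(n),$$
whatever policy was used before time $t$.

**Fields.** An action affects only the rewards of its own episode. At each time, an episode of length greater than $k$ starts with probability $q(k):=\kappa\Pr(L>k)$. Summing over starting times gives (13). Finally,
$$\sum_{k\ge n}q(k)=\kappa\,\mathbb E(L-n)_+\ge\tfrac\kappa2\,\mathbb E[L;L\ge2n]\ge b(4n)/9.\qquad∎$$

Write $\mathcal D(b)=\int K_Db$ and $\mathcal R(b)=\int K_Rb$. Both kernels satisfy $K(v/4)\ge K(v)/2$. Hence
$$\sum_{k\ge2}q(k)\int_0^{k+1}\!K\;\gtrsim\int_0^\infty K(v)\,b(4v\vee8)\,dv\;\gtrsim\int_0^\infty K\,b_*. \tag{14}$$
It thus suffices to obtain a contribution of order $\int_0^{k+1}K$, with a common sign, from each $k\ge2$. We set $r_0=r_1=0$.

Capping all lengths at a large constant preserves the profile and retains a constant fraction of the left side of (14). This makes the MDPs finite.

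### B.2. Dropping the Discount

Define $Z_k$ by (8), with any $1\le m\le k/2$. Let $S$ and $S'$ be the sums over the older and newer blocks. For $t$ in the older block, changing $x_t$ from $0$ to $1$ raises $Z_k$ by one exactly when $S-x_t-S'\in\{-1,0\}$, and otherwise leaves it unchanged. Call the probability of this event $\iota_m$.

By Chebyshev's inequality, $S$ has mass at least $3/4$ on a set of at most $3\sqrt m$ integers. Cauchy–Schwarz then gives
$$\iota_m\ge\Pr(S=S')\ge\frac{3}{16\sqrt m}\quad\text{for every }p.$$
Moreover,
$$\mathbb E[(x_t-p)Z_k]=\pm\,p(1-p)\,\iota_m, \tag{15}$$
with the plus sign on the older block and the minus sign on the newer one.

Take $m=\lfloor k/2\rfloor\wedge\lfloor H\rfloor$ and $r_k=y_kZ_k$. Every reward has mean zero, so $g_{\rm disc}\equiv0$. By (13) with $\theta'=\theta$, we have $g_{\rm hyb}=(-p_2\,\phi(\theta_1),\,0)$, where
$$\phi(\theta_1)=p(1-p)\sum_{k\ge2}q(k)\,\iota_m\,\gamma H(1-\gamma^m)^2.$$
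Since $1-\gamma^m\ge m/(2H)$, the coefficient of $q(k)$ in the sum is $\gtrsim m^{3/2}/H\gtrsim\int_0^{k+1}K_D$. By (14), $\phi\gtrsim\mathcal D(b_*)$ on $[0,1]$.

The circulation of $g_{\rm hyb}$ around $[0,1]^2$ has magnitude $(p_2(1)-p_2(0))\int_0^1\phi\gtrsim\mathcal D(b_*)$. A gradient has zero circulation. This proves (i).

### B.3. Replay

Take $\theta=0$ and $\theta'=(0,\delta)$. Put $\bar x=2x-1$ and $\bar y=2y-1$. Under $\theta'$, the mean of $\bar y$ is $\mu=\tanh(\delta/2)\in[\delta/3,\delta/2]$. For $k\ge2$, let
$$l=\lfloor k/2\rfloor\wedge\lfloor\delta^{-2}\rfloor,\qquad m=\lfloor k/2\rfloor\wedge\lfloor H\rfloor,\qquad W=\{k-m+1,\dots,k\}.$$
Let $\hat t$ be the least maximizer over $t\in W$ of $\sum_{i\in W,\,i<t}(\bar y_i-\mu/2)$. Put $I=\{i\in W:|i-\hat t|\le16/\mu^2\}$, and define
$$r_k=F\cdot\operatorname{sgn}\Big(\sum_{i\in I}\bar x_i\Big),\qquad F=\sin\Big(l^{-1/2}\sum_{i<l}\bar y_i\Big).$$
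The two factors depend on disjoint sets of times, and both have mean zero under $\theta=0$. Thus $\mathbb E[\Psi_tr_k]=0$ for every $t$, and $g_{\rm disc}=g_{\rm hyb}=0$ there.

**The first factor.** Fix $t\in W$ and let $\lambda=l^{-1/2}$. Then $\mathbb E^{(t)}F=\operatorname{Im}(\cos\lambda+\mathrm i\mu\sin\lambda)^l$. The modulus of this power is at least $\cos^l\lambda\ge1/2$. Its argument $l\arctan(\mu\tan\lambda)$ lies in $[\mu\sqrt l/2,\;2\mu\sqrt l]\subset[0,1]$. Hence $\mathbb E^{(t)}F\gtrsim\delta\sqrt l$.

**The window.** If $t\notin I$, then for some $r>16/\mu^2$, one of
$$\sum_{t\le i<t+r}\bar y_i,\qquad\sum_{t-r\le i<t}(\mu-\bar y_i)$$
is at least $\mu r/2$. Under $\mathbb E^{(t)}$, each is a sum $\Sigma_r$ of independent centered variables with range of length two. By Hoeffding's lemma, $\exp(\mu\Sigma_r/2-\mu^2r/8)$ is a nonnegative supermartingale in $r$. Its maximal inequality gives $\Pr^{(t)}(t\notin I)\le2e^{-2}<1/2$.

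**The second factor.** The $\bar x_i$ are fair signs under both policies. Given the $y$ bits, symmetry and Khintchine's inequality show that $\mathbb E[\bar x_t\operatorname{sgn}\sum_{i\in I}\bar x_i]$ is $\gtrsim|I|^{-1/2}$ for $t\in I$. It is zero for $t\notin I$. Also $|I|\lesssim m\wedge\delta^{-2}$, and $\gamma^{k-t}\ge1/4$ on $W$.

The coefficient of $q(k)$ in the first coordinate of $g_{\rm rep}$ is therefore at least a constant times
$$\frac{\delta\sqrt l\;m}{\sqrt{m\wedge\delta^{-2}}}\;\gtrsim\;\delta\sqrt{m(m\vee l)}\;\gtrsim\int_0^{k+1}K_R.$$
The first inequality is immediate if $m\le l$. If $m>l$, it holds because $l\ge\delta^{-2}/2$. The second follows from $\int_0^V(1\wedge\sqrt{H/v})\,dv\le2\sqrt{V(V\wedge H)}$ with $V=(k+1)\wedge(H\vee\delta^{-2})$. Now (14) proves (ii). ∎

## C. Proofs for the Examples

The displayed formulas in this section hold for any $q$ from Lemma B.1.

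### C.1. Theorem 5.1

The second coordinates of all the fields vanish. The first coordinate of $g_{\rm disc}$ is $p(1-p)\sum_k\gamma^kq(k)$. By (7) and (15), the first coordinate of $g_w$ is
$$p(1-p)\Big[\sum_kq(k)-(1-p)\Gamma\Big],\qquad\Gamma=\sum_{k\ge2}q(k)\,\iota_m\sum_{j=1}^m(w_j-w_{j+m}), \tag{16}$$
where $m=\lfloor k/2\rfloor$.

The inner sum equals $\mathbb E\big[(X\wedge(2m-X))_+\big]$. For each value $X\ge1$, keep only the $2X$ indices with $2X\le k<4X$. For these, $X\le m<2X$, so
$$\Gamma\gtrsim\mathbb E\big[X^{3/2}q(4X)\big]\quad\text{uniformly in }p.$$
When $w_j=\gamma^j$, we have $\Pr(H/2\le X\le H)\gtrsim1$, and therefore
$$\Gamma\gtrsim H^{3/2}q(4H). \tag{17}$$

Now let $q(k)=(k+1)^{-\nu}$. For large $C_\nu$, the conditions in (ii) and (iii) make the bracket in (16) at most $-1$, at the initial $p$ and at every smaller $p$. So $\theta_1$ decreases. It cannot have a finite limit, because the stepsizes have infinite sum. Hence $p\to0$. The same argument with the opposite sign proves (i). ∎

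### C.2. Theorem 5.2

Let $p'$ be the value of $p$ under $\theta'$. By (13), the first coordinate of $g_{\rm rep}$ is
$$p(1-p)\Big[q(0)+\sum_{k\ge1}q(k)\Big(1+p'-(1-p)\sum_{t<k}\gamma^{k-t}\,\mathbb E^{(t)}\omega_{k,t}\Big)\Big]. \tag{18}$$

**Part (i).** Take $\theta'=\theta$. Since $\sum_t\omega_{k,t}=1$, the coefficient of $q(k)$ lies in $[2p,2]$ and tends to $2p$ as $\gamma\uparrow1$. The second coordinate is zero, because $\mathbb E[r_k|y]$ is constant. Dominated convergence gives the limit.

**Part (ii).** Start from any history of length $t_0$. For $k\ge t_0$, the expected reward at step $k$, given survival, is $p-(1-p)(A+pB)$. Here
$$A=\mathbb E\sum_{t<t_0}\omega_{k,t}x_t\ge0,\qquad B=\mathbb E\sum_{t_0\le t<k}\omega_{k,t}\in[0,1],$$
and neither depends on $p$. The derivative in $p$ is $1+A+(2p-1)B\ge0$. Sum over $k$ and average over $\rho_0'$.

**Part (iii).** Suppose $p_2'>p_2$, and take $\varsigma=1$ and $\zeta\in(p_2,p_2')$. The index $t$ is the unique maximizer if all backward partial sums of $y_i-\zeta$ from $t-1$ are positive and all forward partial sums from $t$ are negative.

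Under $\mathbb E^{(t)}$, these are independent random walks with positive and negative drift, respectively. With positive probability, each keeps its sign forever. Integrating over $\zeta$ gives
$$\mathbb E^{(t)}\omega_{k,t}\ge c(\theta_2,\theta_2')>0\quad\text{for all }t<k.$$
The case $p_2'<p_2$ is the same with $\varsigma=-1$.

Average (18) over the buffer. For some $\bar c>0$, the bracket is at most
$$2\sum_kq(k)-\bar c\,(1-p)\sum_kq(k)\sum_{j=1}^k\gamma^j.$$
This tends to $-\infty$ by monotone convergence, since $\sum_kkq(k)=\infty$. ∎

## D. Proofs of the Corollaries

**Corollary 4.3(i).** A switched run that survives $n$ steps survives $\lfloor n/2\rfloor$ steps under one policy, counted from time zero or from the switch. Thus $\Pr(T>n)\le2\alpha^{\lfloor n/(2m)\rfloor}$, which gives a profile $b(n)\lesssim t_*e^{-n/(2t_*)}$. Theorem 4.1 yields the upper bound.

For the lower bound, use $q(n)=\alpha^{\lfloor n/m\rfloor}$ in Theorem 4.2. The constructed MDPs survive $m$ steps with probability at most $\alpha$ from every state. Moreover $b(n)\ge t_*-n$, so $b_*\ge t_*/2$ on $[0,t_*/2]$.

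**Corollary 4.3(ii).** Submultiplicativity of total variation distance gives the profile $2^{-\lfloor n/t_*\rfloor}$, and hence the upper bound.

For the lower bound, let $N=\lfloor t_*/2\rfloor$ and $b(n)=\mathbb 1\{n\le2N\}$. In Lemma B.1 we then have $L\in\{0,N\}$, and the counter takes values in $\{0,\dots,N\}$. The coupling succeeds surely within $2N\le t_*$ steps from any pair of states. Apply Theorem 4.2.

**Corollary 4.4.** If $b(n)=o(n^{-1/2})$, then $\mathcal D(b)\to0$. If $b$ is summable, then it is also $o(n^{-1/2})$, and $\mathcal R(b)\le\delta\sum_nb(n)$. Theorem 4.1 gives both sufficiency claims.

For necessity, take $q$ from Lemma B.1. If $b(n)$ is not $o(n^{-1/2})$, then $q(n)$ is not $o(n^{-3/2})$. With the rewards (7) and (8), the first coordinate of $g_{\rm hyb}-g_{\rm disc}$ is
$$p(1-p)\Big[\sum_k(1-\gamma^k)q(k)-(1-p)\Gamma\Big].$$
The sum tends to zero, while (17) shows that $\Gamma$ does not.

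If $b$ is not summable, then $\sum_kkq(k)=\infty$. Use the rewards (7) and (9) with $\theta=0$ and $\theta'=(0,\delta)$. Then $g_{\rm disc}$ stays bounded, while (18) tends to $-\infty$. ∎
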